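# Near-Optimal Subsidy Regulation via Regional Proof-of-Sharing and Two Reference Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance-based spectrum subsidies reward a provider for *proof-of-sharing*, the number of outside calls that it carries. These counts reveal only relative quality: they stay the same when all networks in a region deteriorate by a common factor. We ask how much welfare a government can secure from such data.

For the market of Merwaday *et al.*, with any number of regions, we give an explicit subsidy rule that reads only regional call counts. It uses one main provider and two arbitrarily small providers that may not sell subscriptions. The rule does not depend on the utility or signal-quality functions. We assume that each provider's quality is concave in its resources, vanishes without spending, follows the same law in every region, and is comparable to the others' within a known factor. An equilibrium exists, possibly in mixed strategies. Every equilibrium yields, in expectation, at least $1-\epsilon$ of the welfare that a fully informed government could buy with the main provider's grant. With identical providers, no initial cash and a sufficiently low fee cap, the rule attains $1-\epsilon$ of the first best.

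We also prove two limitations, both in markets without subscription revenue. Under square-root utility in $K$ regions, monotone rewards for a provider's nationwide count attain only an $O(K^{-1/6})$ fraction of the first best in pure equilibrium, for suitable populations. With unknown provider-specific technologies, no rule that always has a pure equilibrium can guarantee more than one half.

## I. Introduction

Spectrum is scarce and wireless infrastructure is expensive, so governments would like providers to open their networks to one another's customers. Merwaday *et al.* [1] proposed paying for this directly. The government grants money and bandwidth, the providers distribute them over regions, and a provider that carries too few outside calls returns part of its grant. The intended results are better service, less duplication of networks, and room for small providers.

The central problem in that proposal is the government's: which grants and penalties maximize welfare? It was left unsolved. The analysis in [1] fixes a linear penalty and approximates the providers' equilibrium for two providers and two regions, with numerical support for its existence.

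There is a reason to doubt that the problem has a good solution. Calls are divided in proportion to quality, so a call count says nothing about the absolute level of service. It cannot distinguish two excellent networks from two poor ones, and it cannot compare quality across regions. Moreover, efficiency calls for a single network in each region, and a single network carries every call however little it spends.

We show that these obstacles can be overcome at an arbitrarily small cost, under the assumptions of Section IV. Two small providers can be induced to build weak, uniform networks, against which the main network is measured. Their incentives also set the strength of these reference networks. In equilibrium, the resulting standard is nearly the highest that the main provider can be paid to meet. The government never learns this standard or any provider's costs.

Sections II and III review earlier work and list our results. Sections IV and V define the market and the equilibrium concept. Section VI shows why nationwide counts fail. Section VII gives the new rule and its guarantee, and Section VIII treats robustness and convergence. Section IX concludes, and the two longer proofs are in the appendices.

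## II. Related Work

Subsidies tied to proof-of-sharing were introduced in [2] and developed in [1]. Later work considered architectures for recording the counts [3] and free-riding among subsidized providers [4]. Other models treat subsidized data plans [5] and infrastructure sharing across regions [6]. We know of no published rule with a near-optimal welfare guarantee for the market of [1].

The competition for outside calls is a contest with several battlefields. Proportional spending in such contests goes back to Friedman [7]; see also [8]. Proposition 1 uses this familiar property to show that the shape of a nationwide penalty cannot correct the geography of investment.

Relative performance is a classical source of incentives. Tournaments can induce efficient effort when the prizes are tuned to the environment [9], [10]. Yardstick competition [11] avoids knowledge of the technology, but observes realized costs. Robust contracts [12], [13] allow unknown technologies, but observe output. Our government observes neither costs nor output, and investment has many dimensions.

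Our construction borrows four ideas. Implementation theory shows that informed agents can substitute for an informed planner, and that approximation can overcome obstacles to exact implementation [14], [15]. Letting other players set an agent's terms appears in Hurwicz [16]. Obtaining near-efficiency from a small probability of shirking is due to Legros and Matthews [17]. The quadratic score is Brier's [18]. The mechanisms in [14]–[16] use messages and outcomes that the planner can enforce. Here there are no messages, and investments cannot be verified even afterwards.

## III. Contributions

Our main result, Theorem 1, is a rule based on regional counts whose equilibria exist and are all nearly optimal. It covers fees, bandwidth, any number of regions, and all technologies satisfying (A1) and (A2) below. It needs three providers, two of which do not sell subscriptions.

For identical providers without initial cash, Corollary 1 turns this into a first-best guarantee when subscription profit is small or fees can be capped. Corollary 2 divides the market among several main providers and bounds the additional loss.

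Two negative results, both without subscription revenue, explain the form of the rule. Nationwide penalties can lose a polynomial factor in pure equilibrium (Proposition 1). With unknown provider-specific technologies, insisting on pure equilibria loses a factor of two, already in one region (Theorem 2). A version of our rule approaches this factor.

We depart from [1] in three ways. Penalties may depend on all providers' regional counts, licenses may restrict the sale of subscriptions, and mixed strategies are allowed.

## IV. A Spectrum Market with Subsidy

There are $K$ regions. Region $k$ has a mass $n_k>0$ of customers, and $I=\sum_k n_k$. Each customer makes $\beta\ge0$ calls at home, and $m_k>0$ outside calls take place in region $k$. In [1], each customer makes $\alpha$ outside calls, and

$$m_k=\alpha n_k\sum_{l\ne k}\frac{n_l}{I-n_l}. \tag{1}$$

We allow any positive $m_k$. Write

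$$w_k=\beta n_k+m_k,\qquad w=\sum_k w_k,\qquad \mu_k=w_k/w .$$

The government divides a budget $\xi>0$ and bandwidth $B>0$ into grants $\xi_j$ and allotments $B_j$. Provider $j$ also has cash $E_j\ge 0$. Let $M=\xi+\max_jE_j$.

A *plan* $x_j$ specifies spending $s_{jk}\ge0$ and bandwidth $b_{jk}\ge0$, subject to

$$\sum_k s_{jk}\le E_j+\xi_j,\qquad \sum_k b_{jk}=B_j .$$

The resulting utility per call, which we call *quality*, is $v_{jk}=g_j(s_{jk},b_{jk})$. We assume:

- **(A1)** Each $g_j$ is continuous, concave and nondecreasing. Also $g_j(0,b)=0$, and $g_j(s,b)>0$ when $s,b>0$.
- **(A2)** For a known $\kappa\ge1$, we have $g_i(M,B)\le\kappa\, g_j(M,B)$ for all $i,j$.

In [1], every provider has $g_j=u\circ Q$, where $u$ is the utility function and $Q$ the signal-quality function. Thus $\kappa=1$ there. Our government knows $M$, $\kappa$ and the weights $w_k$, but not the functions $g_j$.

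### A. Customer's Problem

A customer in region $k$ selects a seller with probability proportional to $\beta v_{jk}-f_j$, where $f_j$ is the seller's fee. These weights must be nonnegative to define probabilities, so we require $0\le f_j\le\beta\min_kv_{jk}$. A sole seller then enrolls all customers. The government may impose a fee cap $\bar f$, with $\bar f=\infty$ meaning no cap.

### B. Provider's Problem

In region $k$, provider $j$ carries

$$N_{jk}=m_k\frac{v_{jk}}{\sum_i v_{ik}} \tag{2}$$

outside calls, with $N_{jk}=0$ if nobody serves the region. Its payoff is its subscription revenue, plus the part of its grant that it keeps, minus its spending. In [1], the amount kept is a nondecreasing function of the nationwide count $\mathcal{OC}_j=\sum_kN_{jk}$.

When provider 1 is the sole seller, it charges the largest permitted fee. Its profit, excluding the grant, is then

$$\Pi(x_1)=I\min\Big\{\bar f,\ \beta\min_kv_{1k}\Big\}-\sum_ks_{1k}.$$

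Let $\Pi^0=\max\Pi$, and define

$$C(x_1)=\Pi^0-\Pi(x_1),\qquad V(x_1)=\sum_k\mu_kv_{1k}.$$

The forgone profit $C$ is nonnegative, continuous and convex. The average quality $V$ is nonnegative, continuous and concave.

### C. Government's Problem

As in [1], welfare $W$ is the total utility of all calls. With provider 1 as the sole seller,

$$W=\sum_k\Big(\beta n_kv_{1k}+\sum_jN_{jk}v_{jk}\Big). \tag{3}$$

Suppose that the government knew $g_1$ and could make the grant conditional on a particular plan. Provider 1 could still give up the grant and earn $\Pi^0$. The most that the government could obtain from that provider's network is therefore

$$W^*=wV^*,\qquad V^*=\max\{V(x_1):C(x_1)\le\xi_1\}. \tag{4}$$

For identical providers ($g_j=g$) with no initial cash, we also use the *first best*

$$W^{\rm FB}=\max\Big\{\sum_kw_k\,g(s_k,b_k):\ \sum_ks_k\le\xi,\ \sum_kb_k=B\Big\}.$$

### D. Observations and Discussion

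**Observation 1:** *Counts do not reveal the level of service.* Multiplying all qualities in one region by a positive number leaves (2) unchanged.

**Observation 2:** *A third provider cannot disturb a comparison between two others.* If $v_{jk}>0$, then $N_{ik}/N_{jk}=v_{ik}/v_{jk}$.

**Observation 3:** *With identical providers and no initial cash, no outcome of any policy exceeds $W^{\rm FB}$.* Every call in region $k$ has utility at most $\max_jv_{jk}\le g(\sum_js_{jk},\sum_jb_{jk})$.

## V. Nash Equilibrium

The timing is that of [1]. The government announces its policy, and the providers then move simultaneously, with complete information.

**Definition 1.** A *$\delta$-equilibrium* of a policy is a profile of independent mixed strategies from which no provider can gain more than $\delta$ in expected payoff by deviating. An *equilibrium* is a $0$-equilibrium.

Our guarantees hold for every equilibrium, so the government does not have to select one. In the setting of Observation 3, a policy that guarantees $(1-\epsilon)W^{\rm FB}$ is within that factor of every alternative first move, whatever play follows the alternative.

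## VI. A Simplified Spectrum Market

In the *simplified market*, $\beta=0$, $E_j=0$, and $g_j(s,b)=s^r$ for some $0<r<1$. The case $r=1/2$ is the square-root specification of [1] with only outside calls.

**Proposition 1.** *In the simplified market, take any number of providers and any grants. Let each provider receive an arbitrary nondecreasing function of its own count $\mathcal{OC}_j$. In every pure equilibrium, $s_{jk}=\mu_kS_j$, where $S_j$ is provider $j$'s total spending.*

*Consequently, for all large $K$ there are populations, with $m_k$ given by (1), for which every pure equilibrium of every such policy satisfies*

$$W\le10\,(K-1)^{-r^2/(1+r)}\,W^{\rm FB}.$$

*Proof.* Call $j$ active if $S_j>0$, and assume that some provider is active. An active provider maximizes its count among plans that spend $S_j$. Otherwise it could take a plan with a larger count and scale its spending down slightly.

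An active provider therefore serves every region. Moving a small amount $t$ into a region that it does not serve gains at least a constant times $t^r$ calls and loses only $O(t)$. At least two providers are active, since a lone provider could halve its spending without losing a call.

Put $D_k=\sum_jv_{jk}$ and $q_{jk}=v_{jk}/D_k$. The first-order conditions for an active provider are $r m_kq_{jk}(1-q_{jk})=\lambda_js_{jk}$, with $\lambda_j>0$. Equivalently,

$$(1-q_{jk})\,q_{jk}^{1-1/r}=\frac{\lambda_j}{r}\cdot\frac{D_k^{1/r}}{m_k}.$$

The left side is strictly decreasing in $q_{jk}$, and the shares sum to one in each region. Hence $D_k^{1/r}/m_k$ is independent of $k$, and so is $q_{jk}$. This gives $s_{jk}=\mu_kS_j$ and

$$W\le w\,\xi^r\sum_k\mu_k^{1+r}.$$

Let $a=(K-1)^{-r/(1+r)}$, with $K$ large enough that $a\le1/2$. Place a fraction $a$ of the customers in region 1 and spread the rest evenly. By (1), $a/2\le\mu_1\le2a$. Thus

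$$\sum_k\mu_k^{1+r}\le(2a)^{1+r}+(K-1)^{-r}\le5a^{1+r}.$$

Spending everything in region 1 shows that $W^{\rm FB}\ge w\xi^ra/2$. The ratio is at most $10a^r$. $\Box$

For square-root utility the exponent is $1/6$. The active networks also overlap completely, contrary to the expectation in Observation 3 of [1].

## VII. Near-Optimal Policies and Existence of Equilibrium

### A. The Subsidy Rule

Fix $0<\eta\le1/4$ and $0<\sigma\le1$. Three providers are licensed to operate. Provider 1, the *builder*, is the only one that may sell subscriptions. Providers 2 and 3 are the *yardstick* and the *forecaster*. Put

$$\theta=\frac{\eta^2\xi}{8\kappa KM}.$$

If the yardstick carries calls in every region, the government computes

$$z=\theta\sum_k\mu_k\frac{N_{1k}}{N_{2k}},\qquad G=\Big(\prod_k\frac{N_{3k}}{N_{2k}}\Big)^{1/K},$$

and then

$$T=\min\Big\{1,\max\Big\{0,\,1-\frac{1-z}{\sigma}\Big\}\Big\},\qquad F=\min\{1,(1-\eta)G\},\qquad H=\min\{1,G^{-1/2}\}.$$

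Here $H=1$ when $G=0$. If the yardstick has a zero count in some region, the government sets $T=F=1$ and $H=0$. Resources and payments are as follows.

| Provider | Share of $\xi$ and of $B$ | Fraction of its grant kept |
|---|---|---|
| Builder | $1-2\eta$ | $T$ |
| Yardstick | $\eta$ | $H$ |
| Forecaster | $\eta$ | $1-(T-F)^2$ |

All three fractions lie in $[0,1]$. The budget is therefore respected in every outcome, and nobody repays more than its grant.

The rule works as follows. Each small provider affects its own payment only through the geometric mean of its qualities, so its cheapest network is uniform. The score $z$ then compares the builder's average quality with a standard proportional to the yardstick's quality.

The forecaster is paid for making $F$ close to $T$. If the builder always meets the standard, the forecaster wants to exceed the yardstick, and the yardstick wants to catch up. This raises the standard. It can rest only where the builder falls short with positive probability.

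### B. Welfare Guarantee and Existence

**Theorem 1.** *Assume (A1) and (A2), and use the licenses and payments of Section VII-A.*

*(a) There is an equilibrium in which the two small providers use pure strategies and the builder mixes between at most two plans. If $\sigma=1$, there is a pure equilibrium.*

*(b) In every equilibrium, $\mathbb E[T]\ge1-\eta$ and*

$$\mathbb E[W]\ \ge\ \frac{1-2\eta}{1+\sigma}\,W^*. \tag{5}$$

*Proof.* See Appendix A. $\Box$

Theorem 1 holds for every $\beta$ and needs no fee cap.

**Corollary 1.** *If, in addition, the providers are identical and have no initial cash, then every equilibrium satisfies*

$$\mathbb E[W]\ge\big(1-4\eta-\sigma-\Pi^0/\xi\big)\,W^{\rm FB}.$$

*In particular, let $0<\epsilon<1$ and $\eta=\sigma=\epsilon/6$. If $\beta=0$ or $\bar f\le\eta\xi/I$, then $\mathbb E[W]\ge(1-\epsilon)W^{\rm FB}$.*

*Proof.* Put $\lambda=1-2\eta-\Pi^0/\xi$. We may assume that $\lambda>0$. Take a first-best plan, multiply its spending by $\lambda$, and multiply its bandwidth by $1-2\eta$. The result is feasible for the builder and has $C\le\Pi^0+\lambda\xi=\xi_1$. By (A1), it retains at least a fraction $\lambda$ of each quality. Hence $W^*\ge\lambda W^{\rm FB}$, and (5) gives the bound. Finally, $\Pi^0\le I\bar f$, and $\Pi^0=0$ when $\beta=0$. $\Box$

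### C. Several Builders

A national monopoly is not required. Suppose that licenses can be limited to territories. For a first-best plan with qualities $v_k$, let $\omega=\max_kw_kv_k/W^{\rm FB}$ be the largest share of welfare due to one region.

**Corollary 2.** *Let $1\le L\le K$, and suppose that there are $L+2$ identical providers satisfying (A1), with no initial cash. Sort the regions by decreasing $w_k$ and deal them cyclically to $L$ builders. In each territory apply the rule with resources $\xi/L$ and $B/L$, using the same two small providers throughout. An equilibrium exists, and every equilibrium satisfies*

$$\mathbb E[W]\ge\Big(1-4\eta-\sigma-\frac{L\Pi^0_{\max}}{\xi}-\frac{L\omega}{4}\Big)W^{\rm FB},$$

*where $\Pi^0_{\max}$ is the largest of the builders' values of $\Pi^0$.*

*Proof.* A small provider never spends more in a territory than its grant there, because that is the most it can earn there. Its cash constraint therefore does not link the territories, and the game separates. By Theorem 1 and Corollary 1, it suffices to show that the territories' first bests sum to at least $(1-L\omega/4)W^{\rm FB}$.

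Add regions with zero weight and zero resources until their number is divisible by $L$. Since resource bundles can be exchanged between regions, we may take $v_1\ge v_2\ge\cdots$. Average the resources within each block of $L$ consecutive regions. Each territory contains one region from each block, so it uses at most $\xi/L$ and $B/L$. By concavity, each new quality is at least the old average of its block.

The loss in a block is therefore at most $L$ times the covariance of $w_k$ and $v_k$ on that block. A standard deviation is at most half the range, so this loss is at most $Lv_1/4$ times the range of $w_k$ on the block. These ranges sum to at most $w_1$. The total loss is at most $Lw_1v_1/4=L\omega W^{\rm FB}/4$. $\Box$

### D. Pure Equilibria

With $\sigma=1$, Theorem 1 gives a pure equilibrium and the guarantee $1/2-\eta$. The next result shows that the constant $1/2$ cannot be improved in general, even by a government that observes quality. The proof is a monotonicity argument in the style of Maskin [14].

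**Theorem 2.** *Let $K=1$, $\beta=0$ and $E_j=0$. Fix any grants, and let the amount in $[0,\xi_j]$ kept by each provider be any function of all the qualities. Suppose that a pure equilibrium exists when $g_j(s,b)=s$ for every $j$.*

*Then, for every $0<\lambda<1$, there are technologies satisfying (A1) and (A2) with $\kappa=2$ under which some pure equilibrium yields at most $1/(2-\lambda)$ of the welfare that one provider could supply from its own grant.*

*Proof.* Take the pure equilibrium for the linear technologies. Let $j$ have the highest quality, $v\le\xi_j$. Then $W\le wv$, and we may assume that $v>0$. Let $t(v')$ be the amount that $j$ keeps if it alone changes its quality to $v'$. We have

$$t(v')-v'\le t(v)-v\qquad\text{for all }v'\ge0 .$$

For $v'\le\xi_j$ this is the equilibrium condition. For $v'>\xi_j$, the left side is negative and the right side is nonnegative.

Give $j$ the concave technology whose cost of quality is

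$$\hat c(v')=\lambda\min\{v',v\}+\max\{v'-v,0\}.$$

Assumption (A2) holds with $\kappa=2$. Since $\hat c(v')-\hat c(v)\ge v'-v$, quality $v$ remains a best reply. The other providers' problems are unchanged, so the same qualities form an equilibrium. However, $j$'s grant now pays for quality $\xi_j+(1-\lambda)v\ge(2-\lambda)v$. $\Box$

In the simplified market, knowledge of the exponent removes the need for mixing. This gives a direct comparison with Proposition 1.

**Proposition 2.** *In the simplified market, choose $\eta$ so that $\sigma=r/(1-2\eta)\le1$. Then spending is deterministic in every equilibrium of the rule, and $W\ge(1-6\eta)W^{\rm FB}$.*

*Proof.* Appendix A shows that both small providers have the same deterministic, uniform quality $\theta Y>0$, and that $1-\eta\le\mathbb E[T]<1$. The builder's unique cheapest spending for a score $z$ is in first-best proportions, with total

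$$S(z)=\xi\,(wYz/W^{\rm FB})^{1/r}.$$

By strict convexity of $S$, its possible best replies are $0$ and a single $z\in(1-\sigma,1]$. The latter must be a best reply and must have $T\ge1-\eta$.

The left derivative of the payoff at $z$ is nonnegative, so

$$S(z)\le r\xi_1z/\sigma=(1-2\eta)\xi_1z.$$

The payoff is thus at least $\eta\xi_1$, and $0$ is not a best reply. It follows that $T<1$ and $1-\eta\le z<1$. The cash constraint is slack, so the last inequality for $S(z)$ is an equality. Hence $S(z)\ge(1-5\eta)\xi$ and $wV\ge(1-5\eta)W^{\rm FB}$. By (9) below, $W\ge wV(1-2\theta/z)\ge(1-\eta)wV$. $\Box$

## VIII. Robustness and Convergence

### A. Approximate Equilibria

The payments are discontinuous where networks vanish, so stability of the guarantee needs a separate proof.

**Theorem 3.** *Fix a market and a rule as in Theorem 1. For every $\epsilon>0$ there is a $\delta>0$, depending on both, such that every $\delta$-equilibrium satisfies (5) up to an additive error $\epsilon$.*

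*Proof.* See Appendix B. $\Box$

This has two consequences. First, the payments are Lipschitz in $\log z$ and $\log G$. Sufficiently small relative errors in the recorded counts therefore cost arbitrarily little of the guarantee.

Second, use the rule designed for $\beta=0$, but let all three providers sell subscriptions as in [1]. Each revenue lies between $0$ and $\beta I\max_jg_j(M,B)$, and home calls only add to welfare. The guarantee therefore survives, with vanishing error, as $\beta\to0$.

In both perturbed games, Theorem 1(a) supplies approximate equilibria. We do not claim that exact ones exist.

### B. Convergence of the Guarantee under Simple Adjustment

The standard can be found without knowing the builder's costs. Suppose that both small providers offer uniform quality $\theta Y_t$ in round $t$, and that the builder plays a best reply for that round. Let the standard follow the forecast error, in the manner of Robbins and Monro [19]:

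$$Y_{t+1}=Y_t\exp\{\nu(T_t-1+\eta)\},\qquad 0<\nu\le1,\quad 0<Y_1\le2g_1(M,B).$$

The standard rises only when $Y_t<\frac43g_1(M,B)$. It therefore never exceeds $2g_1(M,B)$, and remains affordable by Lemma 1 in Appendix A.

By Lemma 2, it rises by the factor $e^{\nu\eta}$ whenever it is below $V^*/(1+\sigma)$. Also $Y_{t+1}\ge e^{-\nu}Y_t$ always. Hence eventually $Y_t\ge e^{-\nu}V^*/(1+\sigma)$. Summing the increments of $\log Y_t$ shows that the lower limit of the average of $T_t$ is at least $1-\eta$. Since $W_t\ge w\max\{T_t-2\theta,0\}Y_t$ by (9),

$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^nW_t\ \ge\ e^{-\nu}\,\frac{1-2\eta}{1+\sigma}\,W^* .$$

This statement concerns myopic play. It does not cover a builder that tries to influence future standards.

## IX. Conclusion

Proof-of-sharing measures only relative performance. Under (A1) and (A2), regional counts and two small providers without subscribers nevertheless let the government obtain almost all the welfare that it could buy with full information. The small providers carry little traffic, but they determine the standard that the large one must meet.

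Several questions remain. We have not determined whether two providers suffice, or how many calls are needed when counts are sampled. The measurement relies on a reference technology that is the same in all regions, as in [1]. Finally, our results are noncooperative: by Observation 1, no rule based on counts can detect a cartel that weakens all networks proportionally.

## Appendix A: Proof of Theorem 1

For $j=2,3$, call $y_j=(\prod_kv_{jk})^{1/K}$ the *level* of provider $j$. By Observation 2, $G=y_3/y_2$ when $y_2>0$, and $T$ does not depend on the forecaster's plan. Each small provider's own plan thus affects its payment only through its level. Note also that $T\le z$ when $y_2>0$, because $\sigma\le1$.

Put $\bar v=g_1(M,B)$ and $h=2\theta\bar v$. Every builder plan has $V\le\bar v$.

**Lemma 1.** *For $j=2,3$, the attainable levels form an interval containing $[0,2h]$. The least spending $c_j(y)$ for level $y$ is convex and strictly increasing, with $c_j(0)=0$. Every cheapest plan has quality $y$ in all regions. Moreover, $c_j(2h)\le\eta\xi_j/2$, and*

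$$0\le y\,d\le\eta\xi_j/2\qquad\text{for }0<y\le h,\ d\in\partial c_j(y), \tag{6}$$

*where $\partial c_j$ is the subdifferential.*

*Proof.* A plan with spending $S$ and level $y$ satisfies

$$g_j(S/K,B_j/K)\ \ge\ \frac1K\sum_kv_{jk}\ \ge\ y .$$

The second inequality is strict unless all qualities are equal. If it is strict, an even plan attains level $y$ with less spending, by continuity. Thus

$$c_j(y)=K\min\{s:g_j(s,B_j/K)\ge y\},$$

and its stated shape follows from (A1).

Let $\lambda=4\theta\kappa=\eta^2\xi/(2KM)$. Then $\lambda\le 1$ and $\lambda B\le B_j/K$, so

$$g_j(\lambda M,B_j/K)\ge\lambda g_j(M,B)\ge4\theta\bar v=2h .$$

This plan costs $K\lambda M=\eta\xi_j/2$ and is feasible. Finally, $yd\le c_j(2y)-c_j(y)\le c_j(2h)$. $\Box$

Suppose that the yardstick has uniform quality $y>0$, and put $Y=y/\theta$. Then $z=V/Y$, and the builder maximizes $\xi_1T-C$.

**Lemma 2.** *If $(1+\sigma)Y<V^*$, then every best reply of the builder has $T=1$.*

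*Proof.* Let $x^*$ attain (4), and let $x$ be a plan with $T<1$.

If $T(x)=0$, then $\xi_1T-C\le0$ at $x$. Choose $x^0$ with $C(x^0)=0$. The plan $(x^*+\sigma x^0)/(1+\sigma)$ has $V>Y$ and $C\le\xi_1/(1+\sigma)$. It has $T=1$ and is strictly better.

If $0<T(x)<1$, consider the concave function $\ell=1-(1-V/Y)/\sigma$. We have $\ell(x)=T(x)<1$ and $\ell(x^*)>2$. For small $\lambda>0$, moving to $(1-\lambda)x+\lambda x^*$ raises $T$ by more than $\lambda$. It raises $C$ by at most $\lambda\xi_1$, so it is strictly better. $\Box$

### Proof of part (b)

Fix any equilibrium. The small providers use cheapest plans almost surely, so their qualities are uniform across regions.

*Step 1: The yardstick's level is deterministic and positive.* Its payoff at level $y$ is

$$\xi_2\,\mathbb E[H(y,y_3)]-c_2(y).$$

For $y_3>0$, we have $H(y,y_3)=\min\{1,\sqrt{y/y_3}\}$. For $y_3=0$, it is the indicator of $y>0$. Both functions are concave in $y$.

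Suppose that $y<y'$ are both optimal. If $\Pr(y_3>y)>0$, then with positive probability $H(\cdot,y_3)$ is not affine on $[y,y']$, and the midpoint is strictly better. If $y_3\le y$ almost surely, then the midpoint earns the same payment as $y'$ at a lower cost. Hence there is just one optimal level, $y_2$.

If $y_2=0$, the forecaster keeps its grant whatever it does, so $y_3=0$. The yardstick could then earn $\xi_2-c_2(h)>0$ instead of $0$. Therefore $y_2>0$.

*Step 2: The forecaster's level is deterministic.* Let $\tau=\mathbb E[T]$. The forecaster's payoff at level $y_3$ is

$$\xi_3\big[1-\operatorname{Var}(T)-(\tau-F)^2\big]-c_3(y_3),\qquad F=\min\{1,(1-\eta)y_3/y_2\}. \tag{7}$$

This is strictly concave up to $y_2/(1-\eta)$ and strictly decreasing afterwards. The optimal level is thus unique, and $y_3\le y_2/(1-\eta)$. Also $F\le\tau$, since otherwise a slightly lower level would improve the score and save money.

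*Step 3: The two levels are equal.* We have $y_2\le y_3$, since otherwise the yardstick could lower its level and retain $H=1$. Hence $\tau\ge F\ge1-\eta$. Since $T\le z\le\theta\bar v/y_2$ and $1-\eta>1/2$, it follows that $y_2<h$.

If $y_2<y_3$, then by (6) the right derivative of the yardstick's payoff, multiplied by $y_2$, is at least

$$\frac{\xi_2}{2}\sqrt{y_2/y_3}-\frac{\eta\xi_2}{2}\ \ge\ \frac{\xi_2}{2}\big(\sqrt{1-\eta}-\eta\big)>0 .$$

This contradicts optimality. Thus $y_2=y_3=y$ for some $y\in(0,h)$.

*Step 4: The standard is nearly maximal.* The first-order condition for (7) at $y_3=y$ is

$$2\xi_3(1-\eta)(\tau-1+\eta)=y\,d\qquad\text{for some }d\in\partial c_3(y). \tag{8}$$

By (6) and $\eta\le1/4$,

$$\tau\le1-\eta+\frac{\eta}{4(1-\eta)}\le1-\frac{2\eta}{3}<1 .$$

Some best reply of the builder therefore has $T<1$. Lemma 2 gives $Y\ge V^*/(1+\sigma)$.

*Step 5: Welfare.* The average utility of an outside call in region $k$ is

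$$\frac{v_{1k}^2+2y^2}{v_{1k}+2y}\ge v_{1k}-2y .$$

By (3) and $V=zY\ge TY$,

$$W\ge w(V-2\theta Y)\ge w(T-2\theta)Y. \tag{9}$$

Take expectations and use $\tau\ge1-\eta$, $2\theta\le\eta$ and Step 4. This proves (5).

### Proof of part (a)

We have $V^*>0$: mix a plan with $C=0$ with a small amount of a plan whose qualities are all positive. Put $y_0=\theta V^*/3$, so that $0<y_0<h$.

For $y\in[y_0,h]$, let $\mathcal T(y)$ be the convex hull of the values of $T$ at the builder's best replies to a uniform yardstick of quality $y$. By the maximum theorem, $\mathcal T$ has nonempty compact interval values and a compact graph. The same holds for $\partial c_3$, because $[y_0,h]$ lies in the interior of the domain of $c_3$. It therefore holds for

$$\Delta(y)=\big\{2\xi_3(1-\eta)(\tau-1+\eta)-yd:\ \tau\in\mathcal T(y),\ d\in\partial c_3(y)\big\}.$$

At $y_0$, Lemma 2 gives $\tau=1$, so all elements of $\Delta(y_0)$ are positive by (6). At $h$ we have $\tau\le1/2$, so all elements of $\Delta(h)$ are negative.

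The set of $y$ for which $\Delta(y)$ meets $[0,\infty)$ and the set for which it meets $(-\infty,0]$ are closed and nonempty, and they cover $[y_0,h]$. They must intersect. At a common point $y$, the interval $\Delta(y)$ contains $0$. Thus (8) holds for some $\tau\in\mathcal T(y)$.

Let both small providers use cheapest plans of level $y$. Let the builder mix at most two best replies so that $\mathbb E[T]=\tau$. The forecaster is optimizing, by (8) and the shape of (7). The yardstick's payoff is concave and decreases to the right of $y$. By (6), its left derivative at $y$ is at least $(1-\eta)\xi_2/(2y)>0$. It is optimizing as well, so the profile is an equilibrium.

If $\sigma=1$, then $T=\min\{1,V/Y\}$ is concave in the builder's plan. The best replies form a convex set, whose image under the continuous map $T$ is an interval. A single best reply then has $T=\tau$. $\Box$

## Appendix B: Proof of Theorem 3

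Take $\delta_n$-equilibria with $\delta_n\to0$. By compactness, we may pass to a subsequence along which the plans and the values $(T,F,H)$ converge jointly in distribution. Denote the limit by $(x,T^\infty,F^\infty,H^\infty)$, and the limits of the expected payoffs by $P_j$. The three limiting plans are independent. Since $W$ is continuous, it suffices by Theorem 1 to show that their distributions form an equilibrium.

The functions $T,F,H$ are continuous wherever $y_2>0$. The functions $F,H$ are also continuous wherever $y_3>0$. At continuity points, the limiting variables equal the values of these functions almost surely.

Let $\bar H$ agree with $H$, except that $\bar H=1$ when $y_2=y_3=0$. Then $H^\infty\le\bar H(x)$. Let $\phi(x_2)$ be the yardstick's expected payoff against the limiting forecaster, computed with $\bar H$. This function is continuous by dominated convergence.

Deviations to plans of positive level give $P_2\ge\phi$ on a dense set. Therefore

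$$P_2\ge\max\phi\ge\mathbb E[\phi(x_2)]\ge P_2 .$$

So $x_2$ maximizes $\phi$ and $H^\infty=\bar H(x)$, almost surely. The midpoint argument of Step 1 applies to $\bar H$ and shows that the limiting level $y_2$ is deterministic.

Suppose that $y_2=0$. A maximizer of $\phi$ then spends nothing, so all the yardstick's qualities tend to zero in probability. The builder can move its plan a fixed small fraction of the way toward a plan with positive qualities. This makes $T$ tend to $1$, at an arbitrarily small loss of profit. Hence $T^\infty=1$ almost surely.

The forecaster can use an arbitrarily cheap fixed plan of positive level. This leaves $T$ unchanged and makes $F$ tend to $1$, so $P_3\ge\xi_3$. Consequently its limiting spending is zero and $F^\infty=1$ almost surely. Thus $y_3=0$ and $H^\infty=\bar H(x)=1$. This is impossible, because $H^2F\le1-\eta$ at every profile.

Hence $y_2>0$. All payoffs are continuous at the limiting profiles, and remain so after any deviation by the builder or the forecaster. Their equilibrium inequalities pass to the limit. A deviation by the yardstick earns at most $\max\phi=P_2$, since $H\le\bar H$. The limit is an equilibrium. $\Box$
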